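# On the range of the generalized Pareto and GEV methods for extreme upper quantile estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girard and Diebolt (1998) found that the Exponential Tail method can extrapolate only a short way beyond the sample, and conjectured the same for the generalized Pareto (GP) and generalized extreme-value (GEV) methods. For a class of smooth tails in the Gumbel domain, we give a necessary and sufficient condition for the consistency of both methods when they are fitted by probability-weighted moments. The class contains the Normal, Lognormal and non-exponential Weibull and Gamma distributions, and the condition confirms the conjecture for them. For any distribution unbounded above and any choice of parameters, we show that uniform consistency over the orders $n^{-p}\le\alpha\le n^{-p'}$ forces the tail to be either of Pareto type or at most $\exp(-y^{1-o(1)})$. An example shows that the conjecture does not extend to the whole Gumbel domain.

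**Key-words:** Extreme quantiles, Generalized Pareto distribution, Block maxima, Exponential Tail.

## 1 Introduction

We study how far beyond the data the two standard extreme-value methods can estimate a quantile. Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$ and order statistics $X_{(1)}\le\dots\le X_{(n)}$, and let $q_\alpha$ be the $(1-\alpha)$-th quantile. For $0<\alpha_n\le 1/n$, an estimator is *consistent* if $\varepsilon_n=\hat q_{\alpha_n}/q_{\alpha_n}-1\to0$ in probability.

Let $V$ be the left-continuous inverse of $H=-\ln(1-F)$, so that $q_\alpha=V(-\ln\alpha)$, and put $\Phi_g(s)=\int_0^se^{gr}dr$. Given integers $m_n\to\infty$ with $m_n/n\to0$, both methods return

$$\hat q_\alpha=\hat u_n+\hat\sigma_n\Phi_{\hat\gamma_n}\big(x(\alpha)-t_n\big).\tag{1}$$

- **GP method.** Here $x(\alpha)=-\ln\alpha$, $t_n=\ln(n/m_n)$ and $\hat u_n=X_{(n-m_n)}$. The scale and shape are estimated from the $m_n$ excesses.
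- **GEV method.** Here $x(\alpha)=-\ln(-\ln(1-\alpha))$ and $t_n=\ln\lfloor n/m_n\rfloor$. The three parameters are estimated from the maxima of $m_n$ disjoint blocks of length $\lfloor n/m_n\rfloor$. For this method we also assume $n/(m_n\ln m_n)\to\infty$.

The length of the extrapolation is $h_n=x(\alpha_n)-t_n\ge\ln m_n-o(1)$.

The Exponential Tail (ET) method (Breiman, Stone and Kooperberg, 1990) is the GP method with $\hat\gamma_n=0$ and $\hat\sigma_n$ equal to the mean excess. Girard and Diebolt (1998, Theorem 1) considered sequences such that

$$-\ln\alpha_n\sim p\ln n,\qquad t_n\sim p'\ln n,\qquad 0<p'\le1\le p.\tag{2}$$

They proved that the deterministic approximation error of ET can vanish only if $p=p'=1$ for the Normal, Lognormal and non-exponential Weibull distributions, whereas it always vanishes for the Gamma distribution. They conjectured that the GP and GEV methods are similarly limited.

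Albert, Dutfoy and Girard (2020) extended the ET analysis to large subclasses of the Gumbel domain. Beirlant, Raoult and Worms (2003) and Buriticá and Engelke (2024, Lemma 1) give sufficient conditions for the deterministic GP error to vanish. The necessary condition closest to ours is due to de Valk (2016, Proposition 1). He shows that if the GP approximation with shape fixed at $0$ is accurate at polynomial orders, then $V$ is extended regularly varying with index $1$.

These results leave the conjecture open, because an estimated shape does not behave like its limit $0$. It follows the penultimate shape $V''/V'$ (Smith, 1987; Diebolt, Guillou and Worms, 2003). This cancels the leading error of ET but adds noise. The standard limit theorem for (1) (de Haan and Ferreira, 2006, Theorem 4.3.1) excludes the case where the extreme-value index and the second-order parameter both vanish, as they do for the four families above.

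Theorem 1 gives a necessary and sufficient condition for $\varepsilon_n\to0$ for a class of smooth tails. It concerns the full random error and does not assume (2). Theorem 2 shows that, in this class and for $h_n=O(t_n)$, no choice of parameters enlarges the range of uniform consistency. Theorem 3 treats polynomial orders with no smoothness or domain-of-attraction assumption. Theorem 4 exhibits a distribution in the Gumbel domain for which GP and GEV are consistent whenever $p'<1$ in (2), while ET is not.

## 2 Assumptions and preliminary results

We use the following assumptions.

**(A1)** $V$ is ultimately $\mathcal C^3$ with $V'>0$, $V(\infty)=\infty$, and $\gamma(x):=V''(x)/V'(x)\to0$.

**(A2)** $\liminf_{x\to\infty}x\gamma(x)>-1$.

**(A3)** $\gamma'$ is ultimately nonzero and $|\gamma'|$ is regularly varying.

The limit in (A1) is the von Mises condition $H''/H'^2\to0$. It places $F$ in the Gumbel domain and implies $V'/V\to0$.

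Under (A1) and (A3), $\gamma$ ultimately has constant sign and $|\gamma|$ decreases. Since $|\gamma'|$ is integrable, its index is at most $-1$. Hence $|\gamma'|\sim\delta$ for a nonincreasing function $\delta$ (Bingham, Goldie and Teugels, 1987, Theorem 1.5.3). Some results need only the following weaker assumption.

**(A3′)** $\gamma'=O(\delta)$ for some nonincreasing, regularly varying function $\delta\to0$.

Table 1 shows that the usual distributions satisfy (A1)–(A3).

| Distribution | $V'(x)/V(x)$ | $\gamma(x)$ | $\gamma'(x)$ |
|---|---|---|---|
| Weibull, shape $\beta\ne1$ | $1/(\beta x)$ | $(1-\beta)/(\beta x)$ | $(\beta-1)/(\beta x^2)$ |
| Normal | $1/(2x)$ | $-1/(2x)$ | $1/(2x^2)$ |
| Lognormal | $(2x)^{-1/2}$ | $(2x)^{-1/2}$ | $-(2x)^{-3/2}$ |
| Gamma, shape $\mu\ne1$ | $1/x$ | $(1-\mu)/x^2$ | $2(\mu-1)/x^3$ |

*Table 1. Asymptotic equivalents for the standardized distributions.*

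To check the table, put $R=1/H'$, so that $V'=R(V)$, $\gamma=R'(V)$ and $\gamma'=(RR'')(V)$. In the Normal case $R(y)=\int_0^\infty e^{-yv-v^2/2}dv$, and in the Gamma case $R(y)=\int_0^\infty(1+v/y)^{\mu-1}e^{-v}dv$. Both can be differentiated under the integral sign. In the Weibull case $V(x)=x^{1/\beta}$. The Lognormal $V$ is the exponential of the Normal one.

Define

$$\Delta_t(s)=\ln\frac{V'(t+s)}{V'(t)}-s\gamma(t)=\int_0^s(s-r)\gamma'(t+r)\,dr,\qquad w_t(h)=1-\frac{V(t)}{V(t+h)}.$$

Let $\nu_{t,h}$ be the probability measure on $[0,h]$ with density proportional to $V'(t+s)$. The proofs of the three results below are in the appendices.

**Lemma 2.1.** *Assume (A1)–(A3). There is $c>0$ such that, for all large $t$ and all $h>0$:*

*(i) $|\Delta_t|$ is increasing and $|\Delta_t(h/2)|\ge c|\Delta_t(h)|$;*

*(ii) $\nu_{t,h}([h/2,h])\ge c$;*

*(iii) $w_t(h)\ge c\min(1,|\Delta_t(h)|)$.*

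*Moreover, (iv) $|\Delta_t(h)|/(h\delta(t))\to\infty$ as $\min(t,h)\to\infty$.*

Define $V_*$ by $q_\alpha=V_*(x(\alpha))$. For GP, $V_*=V$. For GEV, $V_*=V\circ\psi$, where $\psi(x)=-\ln(1-\exp(-e^{-x}))\in[x,x+e^{-x}]$. Thus (A1) gives

$$V_*(x)-V(x)=O(e^{-x}V'(x)),\qquad V_*\sim V.\tag{3}$$

From now on we often write $m,t,h$ for $m_n,t_n,h_n$, and we put $\gamma_n=\gamma(t_n)$ and $\delta_n=\delta(t_n)$. The *retained data* are the $m$ largest observations for GP, and the $m$ block maxima for GEV. The variables $\xi_1,\xi_2,\dots$ are i.i.d., standard exponential for GP and standard Gumbel for GEV.

**Lemma 2.2.** *Assume (A1) and (A3′). The retained data can be represented as $V(T)+V'(T)Y_i$, $1\le i\le m$. Here $T=t$ for GEV, while $T=t+O_P(m^{-1/2})$ and $V(T)=X_{(n-m)}$ for GP. For each $\eta>0$ there is $C$ such that, with probability tending to one,*

$$|Y_i-\Phi_{\gamma_n}(\xi_i)|\le C\delta_ne^{\eta|\xi_i|}\quad\text{for all }i\le m.\tag{4}$$

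Let $M_r$ be the average, over all subsets of $r$ retained data, of the maximum of the subset. Put $\pi_r(g)=E\,\Phi_g(\max(\xi_1,\dots,\xi_r))$ for $g<1$. The probability-weighted moment (PWM) estimators with unbiased weights (Hosking, Wallis and Wood, 1985; Hosking and Wallis, 1987) solve

$$M_r=\hat u_n+\hat\sigma_n\pi_r(\hat\gamma_n),$$

with $r=1,2$ for GP and $r=1,2,3$ for GEV. They are defined arbitrarily when there is no solution.

We say that estimators have property **(R)** if

$$\frac{|\hat u_n-V(t)|+|\hat\sigma_n-V'(t)|}{V'(t)}=O_P(m^{-1/2}+\delta_n),\qquad\hat\gamma_n-\gamma_n=\frac{Z_n}{\sqrt m}+O_P(\delta_n),$$

where $Z_n$ converges in distribution to a nondegenerate centred normal law.

**Proposition 2.1.** *The following hold for both methods.*

*(i) Under (A1) and (A3′), the PWM estimators have property (R).*

*(ii) Assume (A1), (A3) and, with $a^-=\max(-a,0)$,*

$$(\delta_n+\gamma_n^-)\ln m+|\gamma_n|\ln\ln m\to0.\tag{5}$$

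*Then there are estimators with property (R) which, with probability tending to one, are local maximizers of the likelihood.*

No bound on $\sqrt m\,\gamma_n$ or $\sqrt m\,\delta_n$ is required, so $m$ may grow like a power of $n$.

## 3 Main results

### 3.1 Error of the usual estimators

**Theorem 1.** *Assume (A1)–(A3). Consider the GP or GEV method with estimators having property (R), for instance the PWM estimators.*

*(i) $\varepsilon_n\to0$ in probability if and only if*

$$\textbf{(C1)}\quad\Delta_t(h)\to0\qquad\text{and}\qquad\textbf{(C2)}\quad\frac h{\sqrt m}=o\Big(\ln\frac e{w_t(h)}\Big).$$

*In that case the relative error tends to $0$ in probability uniformly over $t\le x(\alpha)\le t+h$.*

*(ii) If (C1) holds and $h=o(\sqrt m)$, then $\varepsilon_n=b_n(1+o_P(1))+v_n(Z_n+o_P(1))$, where*

$$b_n=-\int_0^h\Delta_t(s)\frac{V'(t+s)}{V(t+h)}\,ds,\qquad v_n=\frac1{\sqrt m}\int_0^hs\,\frac{V'(t+s)}{V(t+h)}\,ds.$$

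**Proof.** Write $\Delta,w,\nu$ for $\Delta_t,w_t(h),\nu_{t,h}$. Put $q=V(t+h)$ and $D_n=\hat\gamma_n-\gamma_n$.

**Step 1. Reduction.** Since $V'(t)e^{\hat\gamma_ns}=V'(t+s)e^{D_ns-\Delta(s)}$, we have the identity

$$\frac{\hat q_{\alpha_n}}q-1=\frac{\hat u_n-V(t)}q+\Big(\frac{\hat\sigma_n}{V'(t)}-1\Big)w+\frac{\hat\sigma_n}{V'(t)}R_n,\qquad R_n=w\int\big(e^{D_ns-\Delta(s)}-1\big)\,d\nu(s).\tag{6}$$

By (A1) and $h\to\infty$, both $V'(t)$ and $V'(t+h)$ are $O(V(t+h)-V(t))=O(wq)$. In particular, (3) gives $q_{\alpha_n}/q=1+O(w/n)$. Property (R) then yields

$$\varepsilon_n=(1+o_P(1))R_n+O_P\big(w(m^{-1/2}+\delta_n)\big).\tag{7}$$

So consistency is equivalent to $R_n\to0$ in probability.

**Step 2. Necessity of (C1).** Suppose that $|\Delta(h)|\ge c_0>0$ along a subsequence. Let $\tau=\pm1$ be the sign of $-\Delta$. Since $P(\tau Z_n\ge0)\to1/2$, there is $M>0$ such that the event $\{\tau D_n\ge-M\delta_n\}$ ultimately has probability at least $1/4$.

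By Lemma 2.1(iv), there is $s_0$ such that $|\Delta(s)|\ge2M\delta_ns$ for all $s\ge s_0$ and large $n$. On the event above, therefore,

$$\tau(D_ns-\Delta(s))\ge|\Delta(s)|/2-M\delta_ns_0\qquad\text{for all }s\ge0.$$

The function $\varphi(y)=\tau(e^{\tau y}-1)$ is increasing and vanishes at $0$. Splitting the integral at $h/2$ and using Lemma 2.1(i)–(ii), we get

$$\tau R_n\ge w\big[c\,\varphi(cc_0/2-M\delta_ns_0)+\varphi(-M\delta_ns_0)\big].$$

The bracket has a positive limit, and $w$ is bounded away from $0$ by Lemma 2.1(iii). Hence the estimator is not consistent.

**Step 3. Under (C1), consistency is equivalent to (C2).** Lemma 2.1(iv) gives $h\delta_n\to0$. Thus $D_ns-\Delta(s)=Z_ns/\sqrt m+o_P(1)$ uniformly on $[0,h]$, and

$$R_n=(1+o_P(1))S_n(Z_n)+o_P(1),\qquad S_n(z)=w\int(e^{zs/\sqrt m}-1)\,d\nu(s).$$

The function $S_n$ is increasing, and $|S_n(-z)|\le S_n(z)$ for $z>0$. The sequence $Z_n$ is tight, and $\liminf P(Z_n>z)>0$ for every $z$. So $S_n(Z_n)\to0$ in probability if and only if $S_n(z)\to0$ for every $z>0$.

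Put $y=h/\sqrt m$. By Lemma 2.1(ii), for $z>0$,

$$cw(e^{zy/2}-1)\le S_n(z)\le w(e^{zy}-1).$$

Consistency is therefore equivalent to $w(e^{zy}-1)\to0$ for every $z>0$. This condition is equivalent to (C2). Indeed, along a subsequence where $w$ has a positive limit, both say that $y\to0$. Along a subsequence where $w\to0$, both say that $zy-\ln(1/w)\to-\infty$ for every $z>0$.

For the uniformity, apply (6) with any $h'\in(0,h]$ in place of $h$. As $w_t$ and $|\Delta_t|$ are increasing, the relative errors are bounded, uniformly in $h'$, by

$$o_P(1)+O_P(1)\,w\big(e^{|Z_n|y+o_P(1)}-1\big)=o_P(1).$$

**Step 4. Proof of (ii).** The exponent in (6) is now uniformly $o_P(1)$. Hence

$$R_n=w\int(D_ns-\Delta(s))\,d\nu+o_P(1)\,w\int(|D_n|s+|\Delta(s)|)\,d\nu.$$

Lemma 2.1(i)–(ii) gives $|b_n|\asymp w|\Delta(h)|$ and $v_n\asymp wh/\sqrt m$. By Lemma 2.1(iv) and $h\to\infty$, we have $wh\delta_n=o(|b_n|)$ and $w/\sqrt m=o(v_n)$. Substituting $D_n=Z_n/\sqrt m+O_P(\delta_n)$ and using (7) completes the proof. □

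**Corollary 1.** *For the distributions of Table 1, the GP and GEV methods with PWM estimators are consistent exactly under the two conditions of Table 2. These conditions are also sufficient for the likelihood estimators of Proposition 2.1(ii).*

| Distribution | (C1) | (C2) | 1st-order asympt. to $b_n$ |
|---|---|---|---|
| Weibull, $\beta\neq1$ | $h=o(t)$ | $h=o(\sqrt m\,\ln(e+t/h))$ | $\dfrac{1-\beta}{6\beta^2}\,\dfrac{h^3}{t^3}$ |
| Normal | $h=o(t)$ | $h=o(\sqrt m\,\ln(e+t/h))$ | $-\dfrac{h^3}{24\,t^3}$ |
| Lognormal | $h=o(t^{3/4})$ | $h=o(\sqrt m\,\ln(e+\sqrt t/h))$ | $\dfrac{h^3}{24\,t^2}$ |
| Gamma, $\mu\ne1$ | $h=o(t^2)$ | $h=o(\sqrt m\,\ln(e+t/h))$ | $\dfrac{(1-\mu)h^3}{3\,t^4}$ |

*Table 2. The last column assumes $h=o(t)$, and $h=o(\sqrt t)$ in the Lognormal case.*

**Proof.** For $h=O(t)$ we have $|\Delta_t(h)|\asymp\delta_nh^2$. Since $|\Delta_t|$ is increasing, this gives (C1) in the first three rows. In the Gamma case $V'\to1$, so $\Delta_t(h)=-h\gamma_n+o(1)$.

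Integrating $V'/V$ gives $w_t(h)\asymp\min(1,h/\sqrt t)$ in the Lognormal case and $w_t(h)\asymp\min(1,h/t)$ in the others. This gives (C2). In the range of the last column, $b_n\sim-\gamma'(t)V'(t)h^3/(6V(t))$. Finally, (C1) implies (5) in each row, because $\ln m\le h+o(1)$. □

Under (2), consistency of the PWM estimators thus forces $p=p'=1$ in the first three rows. This is the conjectured limitation, in the form that Girard and Diebolt proved for ET.

The ranges of the methods nevertheless differ. For the Lognormal distribution, the ET approximation requires $h=o(t^{1/2})$ (Albert, Dutfoy and Girard, 2020), so estimating the shape extends the range. For the Gamma distribution it shortens the range, since $V(t)+hV'(t)\sim V(t+h)$ for every $h$.

We can also optimize over $m_n$. Some choice of $m_n$ makes the PWM estimator consistent if and only if

$$\ln\frac1{n\alpha_n}=o\big((\ln n)^a\big),$$

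where $a=1,\,1,\,3/4,\,2$ in the four rows. Necessity follows from $t\le\ln n$. For sufficiency, take $m_n=\lfloor\ln^4n\rfloor$.

### 3.2 Arbitrary choice of the parameters

Call a function $Q=A+B\Phi_g$ with $B>0$ a *curve*. The set of curves is invariant under translation of the argument. So (1) is of the form $Q_n(x(\alpha))$ for a random curve $Q_n$, whatever the threshold or block length.

Call any random curve a *fit*. It may depend on the data in any way, and even on $F$. This covers ET, every shape estimator and every data-driven threshold. A fit that knows $F$ can match any single quantile, so we ask for accuracy over a range. Fits $Q_n$ are *uniformly consistent* on intervals $I_n$ if $\sup_{I_n}|Q_n/V_*-1|\to0$ in probability.

If such fits exist, then selecting one suitable outcome for each $n$ gives deterministic curves with the same property. In proofs of necessity we may therefore take the fits to be deterministic.

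**Theorem 2.** *Assume (A1)–(A3), and let $t_n\to\infty$ and $0<h_n=O(t_n)$ be arbitrary sequences. Uniformly consistent fits on $[t_n,t_n+h_n]$ exist if and only if (C1) holds, that is, if and only if $h_n^2\gamma'(t_n)\to0$.*

**Proof.** By (3) we may replace $V_*$ by $V$. On $[t,t+h]$, the curve $V(t)+V'(t)\Phi_{\gamma_n}(x-t)$ has relative error at most $e^{|\Delta_t(h)|}-1$. This proves sufficiency.

Conversely, suppose that $\delta_nh^2\ge16c_0^2>0$ along a subsequence. Put $d=c_0\delta_n^{-1/2}\le h/4$ and

$$J_i=V(t+id)-V(t+(i-1)d),\qquad1\le i\le4.$$

On $[t,t+4d]$ we have $|\gamma'|\asymp\delta_n$, so $|\Delta_x(d)|\asymp1$ for $t\le x\le t+3d$. Lemma 2.1(iii) gives $J_i\asymp V(t+id)$. The corresponding increments of uniformly consistent curves are therefore asymptotic to the $J_i$. The increments of a curve form a geometric progression, so

$$\ln(J_2/J_1)-\ln(J_4/J_3)\to0.$$

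On the other hand, $V'(x+d)=V'(x)e^{\Gamma(x)}$, where $\Gamma(x)=\int_x^{x+d}\gamma$ is monotone. Hence $\ln(J_2/J_1)=\Gamma(x_1)$ and $\ln(J_4/J_3)=\Gamma(x_2)$ for some $x_1\in[t,t+d]$ and $x_2\in[t+2d,t+3d]$. But

$$|\Gamma(x_2)-\Gamma(x_1)|\ge|\Gamma(t+2d)-\Gamma(t+d)|\ge d^2\min_{[t,t+4d]}|\gamma'|\asymp1,$$

a contradiction. □

In particular, under (2), no fit is uniformly consistent on $[t_n,t_n+h_n]$ for the Normal, Lognormal or non-exponential Weibull distributions unless $p=p'=1$. This includes maximum likelihood when (5) fails, a case in which we make no claim about a single level $\alpha_n$.

### 3.3 Arbitrary distributions

We now drop (A1)–(A3). With $L$ denoting a slowly varying function, consider three properties.

**(P)** $V(x)=e^{g_0x}L(x)$ for some $g_0>0$.

**(E)** $V(x)=xL(x)$.

**(E′)** $\limsup_{x\to\infty}V(\lambda x)/V(x)\le\lambda$ for every $\lambda>1$.

Property (P) describes a subclass of the Pareto-type tails. Property (E′) implies $V(x)\le x^{1+o(1)}$, that is, $1-F(y)\le\exp(-y^{1-o(1)})$.

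**Theorem 3.** *Let $F$ be any distribution function with $F(y)<1$ for all $y$.*

*(i) If some GP or GEV fits are uniformly consistent on $[p'\ln n,p\ln n]$ for one pair $0<p'<p$, then (P) or (E′) holds.*

*(ii) If, in addition, $H(2y)=O(H(y))$ as $y\to\infty$, then (P) or (E) holds.*

*(iii) Under each of (P) and (E), there are fits computed from the data that are uniformly consistent on $[p'\ln n,p\ln n]$ for all $0<p'<p$.*

When $H(2y)=O(H(y))$, this characterizes the distributions for which polynomial orders can be reached uniformly. The proof relies on the following lemma, which is proved in the appendices.

**Lemma 3.1.** *Let $V$ be nondecreasing and ultimately positive. Suppose that, for some $\Lambda>1$, there are curves $Q_t$ with $\sup_{[t,\Lambda t]}|Q_t/V-1|\to0$ as $t\to\infty$. Let $W:(0,\infty)\to[0,\infty]$ be a pointwise limit of $V(t_j\,\cdot)/V(t_j)$, where $t_j\to\infty$. Then $W$ is of one of two types:*

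- *regular: $W=A+B\Phi_g$ with $A,B\ge0$;*
- *singular: $W$ is constant on $(0,\lambda^*)$ and infinite on $(\lambda^*,\infty)$, for some $\lambda^*\in[1,\infty)$.*

*If $W$ vanishes at some point, then $W=\infty$ on $(1,\infty)$.*

We call such a function $W$ a *limit*. By Helly's theorem, every sequence $t_j\to\infty$ has a subsequence with a limit. By monotonicity, convergence to a regular limit is locally uniform.

**Proof of Theorem 3.**

**Step 1. Reductions.** Since $\psi(x)-x\to0$, each of (P), (E) and (E′) holds for $V$ if and only if it holds for $V_*$. Under (P) or (E) we also have $V_*\sim V$.

Suppose that $H(2y)\le KH(y)$ for large $y$. Taking $y=V(Kx)/2$ gives $Kx\le H(2y)\le KH(y)$, so

$$V(Kx)\ge2V(x)\quad\text{for large }x.\tag{8}$$

The same inequality then holds for $V_*$, with $2K$ in place of $K$. In Steps 2–4 we may thus write $V$ for $V_*$. The hypothesis of Lemma 3.1 holds for any $\Lambda\in(1,p/p')$.

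**Step 2. Concave limits.** Suppose that every limit is regular with $g\le0$ or $B=0$. Every limit is then concave and nonnegative with $W(1)=1$, so $W(\lambda)\le\lambda$ for $\lambda>1$. This gives (E′).

If (8) holds, then $W(K\lambda)\ge2W(\lambda)$, so $W(0+)=0$ and $W(\infty)=\infty$. The only possible limit is then $W(\lambda)=\lambda$, which gives (E).

**Step 3. Rapid variation in the remaining case.** Suppose now that some limit is singular, or regular with $B,g>0$. Then $\rho(t)=V(2t)/V(t)$ is unbounded at infinity. Otherwise every limit would satisfy $W(2\lambda)\le CW(\lambda)$ for all $\lambda$, which excludes both possibilities.

We claim that

$$t_j\to\infty,\quad\rho(t_j)\ge3,\quad\lambda_j\to\lambda\in[3,\infty)\quad\Longrightarrow\quad\liminf\rho(\lambda_jt_j)\ge\frac{1+2^\lambda}2.\tag{9}$$

We may assume that $t_j$ has a limit $W$. Then $W(2)\ge3$.

- If $W$ is regular, then $3\le W(2)\le\Phi_g(2)/\Phi_g(1)=1+e^g$, so $e^g\ge2$. Also $A\le1\le B\Phi_g(2)\le B\Phi_g(\lambda)$. Therefore
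$$\frac{W(2\lambda)}{W(\lambda)}\ge\frac{\Phi_g(2\lambda)}{2\Phi_g(\lambda)}=\frac{1+e^{g\lambda}}2\ge\frac{1+2^\lambda}2.$$
- If $W$ is singular, then $\lambda^*\le2$, so $V(t_j)/V(\lambda_jt_j)\to0$. Every limit along $\lambda_jt_j$ vanishes at $1/(2\lambda)$. By Lemma 3.1, $\rho(\lambda_jt_j)\to\infty$.

This proves (9). It follows that, for large $t$, the inequality $\rho(t)\ge3$ implies $\rho\ge3$ on $[3t,9t]$. Start from one such $t$ and iterate. The intervals $[3^kt,9^kt]$, $k\ge1$, cover $[3t,\infty)$, so $\rho\ge3$ ultimately.

Now (9) applies to every sequence $t_j\to\infty$ and every $\lambda\ge3$, whence $\rho\to\infty$. Every limit thus vanishes at $1/2$, and Lemma 3.1 gives

$$V(\lambda t)/V(t)\to\infty\quad\text{for every }\lambda>1.\tag{10}$$

**Step 4. From (10) to (P).** Put $\kappa=\Lambda^{1/3}$ and write $Q_t(x)=Q_t(t)+B_t\Phi_{g_t}(x-t)$. By (10), $Q_t(t)=o(V(\kappa t))$. Hence $V(x)\sim B_t\Phi_{g_t}(x-t)$ uniformly on $[\kappa t,\kappa^3t]$.

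If $tg_t$ were bounded above along a sequence, then $V(\kappa^3t)/V(\kappa t)$ would be bounded along it, contrary to (10). So $tg_t\to\infty$, and there are constants $a_t$ such that

$$\ln V(x)=a_t+g_tx+o(1)\quad\text{uniformly on }[\kappa t,\kappa^3t].$$

The intervals for $t=\kappa^j$ and $t=\kappa^{j+1}$ overlap on $[\kappa^{j+2},\kappa^{j+3}]$. Comparing slopes there gives $g_{\kappa^{j+1}}-g_{\kappa^j}=o(\kappa^{-j})$. By summation, $g_{\kappa^j}=g_0+o(\kappa^{-j})$ for a constant $g_0$, which is positive because $tg_t\to\infty$.

The oscillation of $\ln V(x)-g_0x$ on $[\kappa^{j+1},\kappa^{j+3}]$ therefore tends to $0$. This is (P), and parts (i) and (ii) follow.

**Step 5. Proof of (iii).** For $i=1,2$, put $k_i=\lfloor n^{i/3}\rfloor$ and $x_i=\ln(n/k_i)$. By Rényi's representation, under (E) or (P),

$$X_{(n-k_i)}=V(x_i+o_P(1))=V(x_i)(1+o_P(1)).$$

Under (E), take the line through the origin and the point $(x_1,X_{(n-k_1)})$. Under (P), take the function $e^{a+gx}$ through the two points $(x_i,X_{(n-k_i)})$. These are curves with probability tending to one. Uniformly on $[p'\ln n,p\ln n]$, they are asymptotic in probability to $xL(\ln n)$ and $e^{g_0x}L(\ln n)$ respectively. The uniform convergence theorem for $L$ concludes the proof. □

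The last result shows that the extra hypothesis in Theorem 3(ii) cannot be omitted. It also shows that GP and GEV can succeed at polynomial orders where ET fails.

**Theorem 4.** *Let $F$ be defined by*

$$V(x)=\sum_{j\ge1}j!\,\big(1-e^{-x/(j!)^2}\big).$$

*Then (A1) holds and $H(y)=y^{2+o(1)}$. For all sequences (2) with $p'<1$, the GP and GEV methods with PWM estimators are uniformly consistent on $[t_n,t_n+h_n]$, whereas the ET estimator of $q_{\alpha_n}$ is not consistent.*

**Proof.**

**Step 1. Regularity.** Put $a_j=j!$. For $0\le r\le3$,

$$x^r|V^{(r)}(x)|=\sqrt x\,\sum_jf_r(x/a_j^2),$$

where $f_0(y)=(1-e^{-y})/\sqrt y$ and $f_r(y)=y^{r-1/2}e^{-y}$ for $r\ge1$. The sums are bounded, since $f_r(y)\le C\min(y^{1/2},y^{-1/2})$ and $a_{j+1}\ge2a_j$.

If $a_{j-1}^2\le x<a_j^2$, then $V'(x)\ge1/(ea_j)\ge1/(ej\sqrt x)$ and $j=O(\ln x)$. Also $V(x)\ge xV'(x)$ by concavity. It follows that

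$$V(x)=x^{1/2+o(1)},\qquad\gamma(x)=O(x^{-1}\ln x),\qquad\gamma'(x)=O(x^{-2}\ln^2x).$$

So (A1) and (A3′) hold with $\delta(x)=x^{-3/2}$. Since $m=n^{1-p'+o(1)}$, Proposition 2.1(i) gives $t\hat\gamma_n=t\gamma_n+o_P(1)$.

**Step 2. Limits.** Choose $j=j_n$ with $a_{j-1}a_j\le t<a_ja_{j+1}$, and put $y=t/a_j^2$. Separating the terms of index below, equal to and above $j$ gives, for each $\lambda>0$,

$$\frac{V(\lambda t)}{a_j}\sim\frac1j+\big(1-e^{-\lambda y}\big)+\frac{\lambda y}{j+1}.$$

According as $y\to0$, $y\to y_0\in(0,\infty)$ or $y\to\infty$, the right side is asymptotic to $1/j+\lambda y$, to $1-e^{-\lambda y_0}$, or to $1+\lambda y/(j+1)$. Hence every subsequence has a further subsequence along which

$$V(\lambda t)/V(t)\to W(\lambda)=1+B\Phi_g(\lambda-1),\qquad B\ge0,\ g\le0,$$

locally uniformly. As $V$ is concave and $V'$ is convex, the first two derivatives in $\lambda$ converge as well. Thus $tV'(t)/V(t)\to B$, and $t\gamma_n\to g$ if $B>0$.

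**Step 3. Conclusion.** By (R), the PWM fit satisfies

$$Q_n(\lambda t)/V(t)=1+o_P(1)+(B+o_P(1))\,\Phi_{t\hat\gamma_n}(\lambda-1).$$

This tends to $W(\lambda)$ in probability, uniformly on compact subsets of $[1,\infty)$. When $B=0$, the last factor is bounded in probability because $\gamma_n<0$. Since $(t+h)/t\to\lambda_0:=p/p'$, uniform consistency follows from (3).

For ET, (4) shows that the mean excess is $V'(t)(1+o_P(1))$. Because $t_n\sim p'\ln n$, there is a subsequence along which $y\to1$. The corresponding limit $W(\lambda)=(1-e^{-\lambda})/(1-e^{-1})$ is strictly concave. Along this subsequence, the ratio of the ET estimator to $q_{\alpha_n}$ tends in probability to

$$\frac{1+W'(1)(\lambda_0-1)}{W(\lambda_0)}>1.\qquad\square$$

## Appendices

### Proof of Lemma 2.1

(i) and (iv). Since $\gamma'$ has constant sign, $|\Delta_t|$ is convex and increasing, and it vanishes at $0$. We have

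$$\Delta_t(h)=4\int_0^{h/2}(h/2-r)\,\gamma'(t+2r)\,dr.$$

For large $t$, $|\gamma'(t+2r)|\le2|\gamma'(t+r)|$ for all $r\ge0$, so $|\Delta_t(h)|\le8|\Delta_t(h/2)|$. For fixed $s_0$ and all $h\ge s_0$, convexity gives

$$|\Delta_t(h)|/h\ge|\Delta_t(s_0)|/s_0\sim s_0\delta(t)/2,$$

which proves (iv).

(ii) By (A2), there are $a\in(0,1)$ and $x_0$ such that $x^{1-a}V'(x)$ is nondecreasing on $[x_0,\infty)$. Put $v=V'(t+h/2)$. Then $V'(t+s)\le v\,(h/(2s))^{1-a}$ on $(0,h/2]$, and $V'(t+s)\ge v/2$ on $[h/2,h]$. The integral over the first half is at most $vh/(2a)$, and the integral over the second half is at least $vh/4$.

(iii) We first show that $|\gamma|=O(V'/V)$, taking $x_0$ large.

- If $\gamma>0$, it decreases, so $V'(x)\ge\int_{x_0}^x\gamma V'\ge\gamma(x)(V(x)-V(x_0))$.
- If $\gamma<0$, then $|\gamma(x)|\le1/x$ and $V(x)-V(x_0)\le xV'(x)/a$.

Now put $h'=\min(h,1/|\gamma(t)|)$. Since $|\gamma|$ decreases, $V'(t+s)\ge V'(t)/e$ on $[0,h']$. Hence, for some $c'>0$,

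$$\frac{V(t+h)}{V(t)}-1\ge\frac{h'V'(t)}{eV(t)}\ge c'\min(1,h|\gamma(t)|).$$

Finally, $|\Delta_t(h)|=\int_0^h|\gamma(t+s)-\gamma(t)|\,ds\le h|\gamma(t)|$. □

### Proof of Lemma 2.2

Write $X_i=V(E_i)$, where the $E_i$ are i.i.d. standard exponential.

For GP, put $T=E_{(n-m)}$. By Rényi's representation, $T$ has mean $t+O(1/m)$ and variance at most $1/m$. Up to their order, the retained data are $V(T+\xi_i)$. We work on the event $|T-t|\le1$.

For GEV, the block maxima can be written $V_*(t+\xi_i)$. We work on the event $\min_i\xi_i\ge-\ln(2\ln m)$, which has probability at least $1-1/m$. On it, $\min_i(t+\xi_i)\to\infty$, because $n/(m\ln m)\to\infty$.

In both cases, all the arguments of $V$ below are uniformly large. Put $\eta'=\eta/3$. For large $x$ and $t$ we have $|\gamma(x)|\le\eta'$, and Potter's bounds give $\delta(x)\le C\delta(t)e^{\eta'|x-t|}$. Consequently

$$|\gamma(x)-\gamma_n|\le C\delta_n|x-t|e^{\eta'|x-t|}.$$

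Apply $|e^a-e^b|\le|a-b|e^{\max(a,b)}$ in the identity

$$\frac{V(T+\xi)-V(T)}{V'(T)}=\int_0^\xi\exp\Big(\int_0^s\gamma(T+r)\,dr\Big)ds.$$

The left side then differs from $\Phi_{\gamma_n}(\xi)$ by at most $C\delta_n(1+|\xi|)^3e^{2\eta'|\xi|}$.

For GEV, by (3), replacing $V(t+\xi)$ with $V_*(t+\xi)$ adds at most $Ce^{-(t+\xi)}e^{\eta'|\xi|}$. This is at most $C\delta_ne^{2\eta'|\xi|}$, since $e^{-x}\le\delta(x)$ for large $x$. The bound (4) follows. □

### Proof of Proposition 2.1

Both procedures are affine equivariant. Moreover, $(V(T)-V(t))/V'(t)$ and $V'(T)/V'(t)-1$ are $O_P(m^{-1/2})$. It is thus enough to treat the sample $(Y_i)$.

Write $\theta=(u,\sigma,g)$, $\theta_n=(0,1,\gamma_n)$ and $\theta_0=(0,1,0)$. For GP, the coordinate $u$ is fixed at $0$ and omitted. In each case we show that

$$\hat\theta_n-\theta_n=(J^{-1}+o_P(1))\big(N_n/\sqrt m+O_P(\delta_n)\big),\tag{11}$$

where $J$ is invertible and $N_n$ has a nondegenerate centred normal limit. This implies (R).

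**(i) PWM estimators.** By (4),

$$|M_r(Y)-M_r(\Phi_{\gamma_n}(\xi))|\le\frac rm\sum_i|Y_i-\Phi_{\gamma_n}(\xi_i)|=O_P(\delta_n).$$

Let $\xi^{(r)}=\max(\xi_1,\dots,\xi_r)$. The variance of a $U$-statistic of order $r$ is at most $r/m$ times that of its kernel. Since $\Phi_{\gamma_n}(\xi^{(r)})\to\xi^{(r)}$ in $L^2$,

$$\sqrt m\,\big(M_r(\Phi_{\gamma_n}(\xi))-\pi_r(\gamma_n)\big)=\sqrt m\,\big(M_r(\xi)-\pi_r(0)\big)+o_P(1).$$

By Hoeffding's (1948) theorem, the right sides are jointly asymptotically normal. Their limiting covariance is that of the functions $x\mapsto rE\max(x,\xi_2,\dots,\xi_r)$ evaluated at $\xi_1$. The derivatives $rP(\xi_1\le x)^{r-1}$ of these functions are linearly independent, so the covariance is nonsingular.

The Jacobian $J$ of $\theta\mapsto(u+\sigma\pi_r(g))_r$ at $\theta_0$ has rows $\big(1,\,E\xi^{(r)},\,E(\xi^{(r)})^2/2\big)$.

- For GEV, $\xi^{(r)}$ is distributed as $\xi_1+\ln r$, so $J$ reduces to a Vandermonde matrix in $\ln r$.
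- For GP, the first column is omitted, and the rows are $(1,1)$ and $(3/2,7/4)$.

In both cases $J$ is invertible, and the inverse function theorem gives a solution satisfying (11). This solution is the only one. Indeed, $(\pi_2-\pi_1)/\pi_1=1/(2-g)$ for GP and $(\pi_3-\pi_1)/(\pi_2-\pi_1)=\Phi_g(\ln3)/\Phi_g(\ln2)$ for GEV, and both ratios are strictly increasing in $g$.

**(ii) Likelihood estimators.** Put $z=(y-u)/\sigma$ and $\zeta=\int_0^z(1+gv)^{-1}dv$. The log-density is

$$\ell(y;\theta)=-\ln\sigma-(1+g)\zeta,$$

with the additional term $-e^{-\zeta}$ for GEV. For $\theta$ near $\theta_0$ and $1+gz>0$, its partial derivatives in $(y,\theta)$ of orders one to three are bounded by

$$C(1+|z|)^N\big(1+(1+gz)^{-1}\big)^N(1+e^{-\zeta}),\tag{12}$$

for an absolute constant $N\ge1$. We use (4) with $\eta=1/(8N)$.

By (5), we can choose $r_n$ such that $m^{-1/2}+\delta_n=o(r_n)$ and $r_n\ln m\to0$. Let $\mathcal B_n$ be the closed ball of radius $r_n$ about $\theta_n$. With probability tending to one, $-\ln(2\ln m)\le\xi_i\le2\ln m$ for all $i$. We work on this event and on those of Lemma 2.2. We claim that, for large $n$, all $i$, all $\theta\in\mathcal B_n$ and all $y$ between $Y_i$ and $\Phi_{\gamma_n}(\xi_i)$,

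$$z\ge-2\xi_i^--1\qquad\text{and}\qquad1+gz\ge1/2.\tag{13}$$

If $\xi_i\ge0$, then $y\ge0$. If $\xi_i<0$, then (4) and (5) give $y=\xi_i(1+o(1))+o(1)$ uniformly. This proves the first inequality. It also proves the second when $z<0$, since $(|\gamma_n|+r_n)\ln\ln m\to0$.

The second inequality is trivial when $z,g\ge0$. There remains the case $z\ge0>g$. Then $\gamma_n<r_n$, so $|\gamma_n|\ln m\to0$ by (5). As $\sup_{x\ge t-1}|\gamma(x)|\le|\gamma_n|+O(\delta_n)$, the integral representation in the proof of Lemma 2.2 gives $y=O(\ln m)$. Hence $gz\to0$ uniformly, and (13) is proved.

By (4) and (13), the bound (12) is at most $G(\xi_i)$, where

$$G(\xi)=C\exp\big(\max(\xi,0)/4+5\xi^-\big),\qquad E\,G(\xi_1)^3<\infty.$$

The same bound holds at $(y,\theta)=(\Phi_{\gamma_n}(\xi),\theta_n)$ for every $\xi$, because there $\zeta=\xi$ and $1+gz=e^{\gamma_n\xi}$.

For shapes above $-1/2$, the scores of both models are centred and the information identity holds (Smith, 1985). Let $J$ now be the Fisher information at $\theta_0$, which is positive definite. Consider first the exact sample $\Phi_{\gamma_n}(\xi_i)$. Dominated convergence, Lyapunov's theorem and Chebyshev's inequality show that its mean score at $\theta_n$ is $N_n/\sqrt m$ with $N_n\xrightarrow{d}\mathcal N(0,J)$, and that its mean Hessian there is $-J+o_P(1)$.

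We pass to the sample $(Y_i)$ by the mean value theorem, using (4) and the bound $G$. Its mean score at $\theta_n$ is

$$N_n/\sqrt m+O_P(\delta_n)=o_P(r_n),$$

and its mean Hessian is $-J+o_P(1)$ uniformly on $\mathcal B_n$. With probability tending to one, the log-likelihood is therefore strictly concave on $\mathcal B_n$ and smaller on the boundary than at $\theta_n$. It has a unique maximizer $\hat\theta_n$ in $\mathcal B_n$, which is an interior point. Expanding the score between $\theta_n$ and $\hat\theta_n$ gives (11). □
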